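# Using noise to hide synaptic pruning in nonlinear recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The brain removes many synapses while keeping its circuits working. Guarantees for local pruning rules have needed nearly linear, damped dynamics, because a general recurrent network can amplify small errors. Here we show that noise removes this obstacle over trials of finite duration. Consider $N$ rate neurons with independent white noise of amplitude $\sigma$, rates bounded by 1, and total absolute input weight at most $g$ per neuron. For trials of duration $T$, put $G=g\sqrt T/\sigma$. We assume neither symmetry nor stability. Each neuron keeps a random sample of $O(G^2+\log N)$ synapses, and adjusts them during a trial by an anti-Hebbian rule that uses only its own inputs. For each stimulus, the law of the joint trajectory of all neurons, averaged over the sample, is then within $1/N$ of the original in total variation. With a larger sample, a single fixed pruned network preserves performance on any given task with high probability. For large $G$ and $N$, order $\min(G^2,N)$ synapses per neuron are necessary in the worst case. If the surviving weights are frozen, the optimal number at small constant error is instead of order $\min(G^2\sqrt N,N)$.

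## 1 Introduction

Synapses are costly, and the brain eliminates them throughout life. The neurons that make these decisions have no map of the network and may have no measure of its performance. It is therefore natural to ask when a local, task-independent rule can remove most synapses safely.

Moore & Chaudhuri [1] proposed such a rule, noise-prune. It keeps each synapse with a probability computed from noise-driven activity, and strengthens the survivors. Building on graph sparsification [2], they proved that it preserves the spectrum of symmetric, diagonally dominant networks. Senthil & Chaudhuri [3] later found that it also preserves performance in trained nonlinear networks, where random sampling and rescaling were essential. They noted that the theory does not cover nonlinear asymmetric networks, and asked for general guarantees that reach task performance.

The difficulty is amplification. A neuron that keeps $K$ randomly sampled synapses makes an input error of order $K^{-1/2}$. The same synapses are used throughout a trial, so the error does not average out, and recurrent dynamics can magnify it exponentially. Comparing trajectories directly leads to a bound on $K$ that is exponential in the duration of the trial.

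Neurons are noisy [4], however, so a network's behavior is a probability distribution over trajectories. We show that a pruned neuron can absorb its sampling error into its own noise and leave this distribution almost unchanged. It does so by weakening a synapse whenever the synapse's current coincides with a fluctuation of the same sign.

The results hold for arbitrary Lipschitz dynamics, including multistable and chaotic ones. They require independent white noise in every neuron, a finite trial, and a bound $G$ on each neuron's total synaptic current relative to the noise. The table lists the number of synapses per neuron needed for small constant error in the law of a whole trial, averaged over the pruning.

| Surviving weights | Sufficient | Necessary in the worst case (large $G$, $N$) |
|---|---|---|
| Frozen | $O(G^2\sqrt N)$ | $\Omega(\min(G^2\sqrt N,N))$ |
| Adjusted by each synapse separately | $O((G^2+\log N)(N\log N)^{1/4})$ | $\Omega(\min(G^2,N))$ |
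| Adjusted jointly within each neuron | $O(G^2+\log N)$ | $\Omega(\min(G^2,N))$ |

## 2 Problem setup

We consider networks of the form
$$
dx_i=\Big[f_i(x)+b_i(t)+\sum_j\psi_{ij}(x)\Big]dt+\sigma\,dB_i,\qquad 0\le t\le T. \tag{1}
$$
Here $\psi_{ij}$ is the current through the synapse from neuron $j$ to neuron $i$, and $f_i$ collects the leak and any other terms that will not be pruned. The $B_i$ are independent Brownian motions. The standard example is $\psi_{ij}(x)=w_{ij}\phi(x_j)$.

We assume that $f$ and $\psi$ are Lipschitz, but their Lipschitz constants appear in none of the bounds. A *stimulus* is a choice of initial state and bounded input $b$.

Define the current in units of the noise, $I_{ij}(t)=\psi_{ij}(x(t))/\sigma$, and the accumulated input $Y_i$ by
$$
dY_i=\sum_j I_{ij}\,dt+dB_i,\qquad Y_i(0)=0. \tag{2}
$$
Since $dx=(f+b)\,dt+\sigma\,dY$, the paths $x$ and $Y$ determine each other. Pruning changes only the drift in Eq. 2.

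Fix $0<\delta<1$. We suppose that there are numbers $a_{ij}$ such that, for each stimulus of interest, the *original* network satisfies
$$
\int_0^T I_{ij}^2\,dt\le a_{ij}^2\ \text{ for all } i,j,\quad\text{with probability at least }1-\delta. \tag{3}
$$
A synapse can estimate its $a_{ij}$ from its own current during noisy activity. Enlarging these numbers if necessary, we take $a_{ij}>0$ and $\sum_j a_{ij}=G$ for every neuron that has synapses. If $|\phi|\le1$ and $\sum_j|w_{ij}|\le g$, then Eq. 3 holds for every stimulus and every $\delta$ with $G=g\sqrt T/\sigma$.

The random pruning $S$ is drawn without knowledge of the stimulus. For a given stimulus, let $P$ be the law of the original trajectory, $P_S$ the law after pruning, and $\bar P=\mathbb E_S P_S$. We use two measures of success.

The first is the total variation distance $\mathrm{TV}(\bar P,P)$. When it is small, an observer who records every neuron for one trial, without being told $S$, cannot tell whether the network was pruned.

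The second concerns one fixed pruned network. A *task* is any measurable function $h$ of the trajectory with values in $[0,1]$, such as the indicator of a correct decision. We ask that the mean performance $P_Sh$ be close to $Ph$ for most $S$.

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 A pruning rule with noise-driven anti-Hebbian compensation

Give each synapse an independent Poisson number of *contacts*, with mean
$$
p_{ij}=K a_{ij}/G. \tag{4}
$$
Synapses with no contact are removed, so a neuron keeps at most $K$ synapses on average. Let $S_i$ be the set of contacts onto neuron $i$. A contact $c$ of synapse $(i,j)$ carries the strengthened current $J_c=I_{ij}/p_{ij}$. The pruned network is
$$
dY_i=\sum_{c\in S_i}m_c(t)J_c(t)\,dt+dB_i, \tag{5}
$$
where the *gains* $m_c$ equal 1 at the start of each trial. We consider three rules for the gains.

**The frozen rule** keeps $m_c=1$. This is the strengthen-or-prune scheme of [1], with Poisson counts and different probabilities.

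**The simple rule** sets
$$
m_c=1-\beta_c,\qquad \beta_c(t)=\int_0^tJ_c\,dB_i, \tag{6}
$$
clipped to $[1/2,3/2]$. For a contact of weight $\tilde w$ in the standard example, the weight change is $-\tilde w^2\phi(x_j)\,dB_i/\sigma$. This is an anti-Hebbian product of presynaptic activity and postsynaptic noise.

**The full rule** also lets the contacts onto one neuron interact. The neuron keeps the traces
$$
A_c(t)=\int_0^tJ_c\,dY_i,\qquad C_{cc'}(t)=\int_0^tJ_cJ_{c'}\,dt .
$$
For $U\subseteq S_i$, define
$$
H(U)=\sum_{\mathcal M}\ \prod_{\{c,c'\}\in\mathcal M}(-C_{cc'})\prod_{c\in U\text{ unmatched}}(1+A_c),
$$
where $\mathcal M$ ranges over all collections of disjoint pairs in $U$. Thus $H(\emptyset)=1$, and for any $c\in U$,
$$
H(U)=(1+A_c)H(U-c)-\sum_{c'\in U-c}C_{cc'}H(U-c-c'). \tag{7}
$$
The gains are
$$
m_c=H(S_i-c)/H(S_i). \tag{8}
$$
The neuron uses Eq. 8 while it is *in range*, meaning that $|A_c|<1/4$ and $\sum_{c'\in S_i}|C_{cc'}|<1/8$ for all its contacts. If it leaves this range, it sets its gains to 1 for the rest of the trial. Lemma 1 below shows that the gains stay in $[2/3,2]$, so no synapse changes sign. Section 4.4 shows that Eq. 6 is the leading-order form of Eq. 8.

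Put
$$
\ell=\sqrt{2\log(2N^2/\delta)},\qquad K_0=100(G^2+\ell^2).
$$

**Theorem 1 (full rule).** *Let $K\ge K_0$, and fix a stimulus satisfying Eq. 3. Then:*

*(a) $\mathrm{TV}(\bar P,P)\le3\delta$.*

*(b) For every task $h$ and every $\epsilon>0$,*
$$
\Pr_S\big[\,|P_Sh-Ph|>\epsilon\,\big]\le2\exp\!\big(-\lfloor K/K_0\rfloor\,\epsilon^2/2\big)+16\delta/\epsilon .
$$

For bounded rates we may choose $\delta$ freely. A union bound then shows that, with probability $0.99$, one pruned network preserves any $M$ prescribed pairs of stimulus and task to within $\epsilon\le1$, using
$$
K=O\big(\epsilon^{-2}\,(G^2+\log(2NM/\epsilon))\log 2M\big).
$$
This network can be used for any number of trials.

**Theorem 2 (simple rule).** *Under the same assumptions, the simple rule gives*
$$
\mathrm{TV}(\bar P,P)\le7\delta+O\big(\sqrt N\,\ell\,K_0^2/K^2\big).
$$

**Theorem 3 (frozen weights).** *Multiply each synapse by a time-independent random factor $\alpha_{ij}$ with mean 1 and finite moments. Suppose the factors of different postsynaptic neurons are independent. Along a trajectory of the original network, put*
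$$
q_i=\int_0^T\Big(\sum_j(\alpha_{ij}-1)I_{ij}\Big)^2dt,\qquad \mathcal D=\sum_i\mathbb E\,[q_i^2+q_i^6].
$$

*(a) $\mathrm{KL}(P\,\|\,\bar P)=O(\mathcal D)$, and $\mathbb E_\alpha(P_\alpha h-Ph)^2=O(\sqrt{\mathcal D})$ for every task $h$.*

*(b) If Eq. 3 holds and $K\ge1$, the frozen rule gives $\mathrm{TV}(\bar P,P)\le\delta+O(\sqrt N\,G^2/K)$. So does keeping each synapse independently with any probability $p_{ij}\ge\min(1,Ka_{ij}/G)$ and rescaling it by $1/p_{ij}$.*

Part (a) applies to noise-prune itself, when each directed synapse is sampled independently. For comparison, a fixed set of factors gives $\mathrm{KL}(P\|P_\alpha)=\frac12\sum_i\mathbb E q_i$. Averaging over an unbiased pruning thus squares each neuron's contribution to the error.

A small example shows what the gains do. Suppose a neuron's presynaptic activity is constant. Sampling adds a constant error to its drift, with mean zero and variance $v\le G^2/(KT)$. The variance of $Y(t)$ rises from $t$ to $t+vt^2$. This excess is hard to see in one neuron, but pooling $N$ neurons reveals it once $vT$ exceeds $N^{-1/2}$.

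The anti-Hebbian term in Eq. 6 adds a drift of about $-vB(t)$, which lowers the variance by about $vt^2$. The sampling error then takes the place of part of the noise. The full rule carries out this cancellation to all orders, for arbitrary time-varying currents.

## 4 Proofs

We compare the probabilities that the two networks assign to the *same* trajectory. Along a common trajectory they see the same presynaptic activity, so no stability estimate is needed. We first show that $H(S_i)$ is the pruned neuron's likelihood, and that its average over $S_i$ is exactly the original neuron's likelihood. We then control the rare samples that leave the range.

Write $\theta=G/K$. On the event in Eq. 3, every contact satisfies $\int_0^TJ_c^2\,dt\le\theta^2$. We drop the index $i$ when discussing one neuron.

### 4.1 The likelihood of a pruned neuron

Let $P_0$ be the law under which $Y$ is a standard Brownian motion. By Girsanov's theorem, a network whose inputs have drifts $v_i$ has density
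$$
\prod_i\exp\Big(\int_0^Tv_i\,dY_i-\frac12\int_0^Tv_i^2\,dt\Big) \tag{9}
$$
with respect to $P_0$. This holds for adapted drifts that grow at most linearly in the running maximum of $|Y|$ [5, Section 3.5], which includes all drifts used here. Let $Z_i$ be the $i$th factor for the original network.

**Lemma 1.** *If the traces are in range, then $H(U)>0$ and $\frac12\le H(U)/H(U-c)\le\frac32$ for all $c\in U\subseteq S$.*

*Proof.* Use induction on $|U|$. Dividing Eq. 7 by $H(U-c)$ gives
$$
\Big|\frac{H(U)}{H(U-c)}-1\Big|\le|A_c|+2\sum_{c'}|C_{cc'}|\le\frac12.\qquad\square
$$

**Lemma 2.** *Under the full rule, if a neuron stays in range, its factor in Eq. 9 is $H(S)$ at time $T$.*

*Proof.* The polynomial $H(S)$ is affine in each $A_c$, with $\partial H(S)/\partial A_c=H(S-c)$. For a pair $c\ne c'$,
$$
\frac{\partial^2H(S)}{\partial A_c\,\partial A_{c'}}=H(S-c-c')=-\frac{\partial H(S)}{\partial C_{cc'}} .
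$$
Since $d\langle A_c,A_{c'}\rangle=dC_{cc'}$, the finite-variation terms in Itô's formula cancel. Hence
$$
dH(S)=\sum_cH(S-c)J_c\,dY=H(S)\Big(\sum_cm_cJ_c\Big)dY .
$$
The solution starting from 1 is the exponential in Eq. 9. $\square$

**Lemma 3.** *For almost every fixed path, $\mathbb E_SH(S)=Z$.*

*Proof.* Let $\xi$ be an auxiliary centered Gaussian vector with $\mathbb E\xi_j\xi_k=\int_0^T I_jI_k\,dt$, and put $z_j=\int_0^T I_j\,dY+\sqrt{-1}\,\xi_j$. Write $j(c)$ for the synapse of contact $c$. Wick's formula expresses Gaussian moments as sums over pairings, and gives
$$
H(S)=\mathbb E_\xi\prod_{c\in S}\big(1+z_{j(c)}/p_{j(c)}\big). \tag{10}
$$
If $n$ is Poisson with mean $p$, then $\mathbb E(1+z/p)^n=e^z$. Therefore
$$
\mathbb E_SH(S)=\mathbb E_\xi\exp\Big(\sum_jz_j\Big)=\exp\Big(\sum_j\int I_j\,dY-\frac12\int\Big(\sum_jI_j\Big)^2dt\Big)=Z .
$$
The expectations may be exchanged because $\mathbb E_\xi\exp(\sum_j|z_j|)<\infty$. $\square$

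### 4.2 Averaging over the pruning

We prove Theorem 1(a). Put $\Lambda=G+\ell$. Let $\mathcal G$ be the set of paths on which, for all $i,j$,
$$
\int_0^TI_{ij}^2\,dt\le a_{ij}^2\qquad\text{and}\qquad\sup_{t\le T}\Big|\int_0^tI_{ij}\,dY_i\Big|\le\Lambda a_{ij}.
$$
Under $P$, the first condition bounds the drift part of the second integral by $Ga_{ij}$. Its martingale part exceeds $\ell a_{ij}$ in absolute value, while having quadratic variation at most $a_{ij}^2$, with probability at most $2e^{-\ell^2/2}=\delta/N^2$. Thus $P(\mathcal G)\ge1-2\delta$.

The assumption $K\ge K_0$ gives $G^2\le0.01K$ and $G\Lambda\le0.015K$. On $\mathcal G$, a neuron with $|S|\le4K$ therefore has
$$
|A_c|\le\Lambda\theta\le0.015,\qquad\sum_{c'}|C_{cc'}|\le4K\theta^2\le0.04,
$$
and it stays in range.

For larger samples $H(S)$ may be negative, so we bound its absolute value. Fix a path in $\mathcal G$. Using Eq. 10 and $\mathbf 1_{|S|>4K}\le2^{|S|-4K}$,
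$$
\mathbb E_S\big[|H(S)|;\,|S|>4K\big]\le2^{-4K}\,\mathbb E_\xi\exp\Big(K+2\sum_j|z_j|\Big).
$$
We have $\sum_j|z_j|\le G\Lambda+\sum_j|\xi_j|$. Jensen's inequality with weights $a_j/G$ gives $\mathbb E\exp(2\sum_j|\xi_j|)\le2e^{2G^2}$. Also $Z\ge\exp(-G\Lambda-G^2/2)$. Together these give
$$
Z^{-1}\,\mathbb E_S\big[|H(S)|;\,|S|>4K\big]\le2\exp\big(-(4\log2-1)K+3G\Lambda+\tfrac52G^2\big)\le e^{-K}. \tag{11}
$$

Now define two functions of the path,
$$
R_S=\mathbf 1_{\mathcal G}\prod_i\frac{H(S_i)}{Z_i},\qquad \rho_S=R_S\prod_i\mathbf 1_{|S_i|\le4K}.
$$
By Lemma 2, $\rho_S\ge0$ and $P_S\ge\rho_SP$ as measures.

The samples $S_i$ are independent, so Lemma 3 gives $\mathbb E_SR_S=\mathbf 1_{\mathcal G}$. Lemma 3 and Eq. 11 also give $\mathbb E|H(S_i)|/Z_i\le1+2e^{-K}$ on $\mathcal G$. Since $Ne^{-K}\le\delta/4$,
$$
\mathbb E_S|R_S-\rho_S|\le Ne^{-K}(1+2e^{-K})^N\le\delta .
$$
It follows that $\bar P\ge(1-\delta)\mathbf 1_{\mathcal G}P$. The right side has mass at least $1-3\delta$, which proves Theorem 1(a). $\square$

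We record two further consequences. With $\|\cdot\|_1$ denoting the total absolute mass of a signed measure,
$$
\mathbb E_S\int\rho_S\,dP\ge1-3\delta,\qquad\mathbb E_S\|P_S-R_SP\|_1\le4\delta. \tag{12}
$$

### 4.3 A fixed pruned network

We prove Theorem 1(b) by showing that the pruned network behaves like an average of independent, sparser networks.

Let $r=\lfloor K/K_0\rfloor$. Assign each contact independently to one of $r$ equally likely classes. The classes $S^1,\dots,S^r$ are independent Poisson prunings with parameter $K/r\ge K_0$. Use primes for quantities at this parameter, where contacts carry the currents $rJ_c$.

Given $S$, the variables $r\mathbf 1_{c\in S^1}$ are independent with mean 1. The product in Eq. 10 is affine in each contact's current, so
$$
\mathbb E[R'_{S^1}\mid S]=R_S .
$$
Put $Q_S=\mathbb E[P'_{S^1}\mid S]$. Applying Eq. 12 at both parameters gives $\mathbb E\|P_S-Q_S\|_1\le8\delta$. By Markov's inequality, $|P_Sh-Q_Sh|\le\epsilon/4$ except with probability $16\delta/\epsilon$.

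By symmetry between the classes,
$$
Q_Sh=\mathbb E\Big[\frac1r\sum_{k=1}^rP'_{S^k}h\ \Big|\ S\Big].
$$
The summands are independent, lie in $[0,1]$, and have mean $\bar P'h$. Conditional expectation can only decrease exponential moments, so Hoeffding's bound applies:
$$
\Pr\big[|Q_Sh-\bar P'h|>\epsilon/2\big]\le2e^{-r\epsilon^2/2}.
$$
Finally, $|\bar P'h-Ph|\le3\delta$ by part (a). We may assume $3\delta\le\epsilon/4$, since otherwise the claimed bound exceeds 1. Adding the three errors proves Theorem 1(b). $\square$

### 4.4 The simple rule

We prove Theorem 2 by comparing the simple and full rules. Fix $S$ with all $|S_i|\le4K$, and put $\eta=K\theta^2\le0.01$.

Regard $\beta_c$ as a function of the path $Y$, by solving $d\beta_c=J_c(dY-\sum_{c'}m_{c'}J_{c'}\,dt)$ with the simple gains. Let $\tau$ be the first time that an integral in Eq. 3 exceeds its bound or that some $|\beta_c|$ reaches $\theta\ell$, capped at $T$. Since $\theta\ell\le0.005$, no clipping occurs before $\tau$. Until then,
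$$
\Big|A_c-\beta_c-\sum_{c'\in S}C_{cc'}\Big|=\Big|\sum_{c'\in S}\int J_cJ_{c'}\beta_{c'}\,dt\Big|\le4\eta\theta\ell . \tag{13}
$$
In particular the traces are in range.

Let $\mu_c^U=H(U-c)/H(U)$. At a fixed time before $\tau$, let $e_k$ be the largest value of $|\mu_c^U-1|$ with $|S\setminus U|=k$, and set $e_k=0$ for $k\ge|S|$. Eq. 7 reads
$$
1/\mu_c^U=1+A_c-\sum_{c'\in U-c}C_{cc'}\,\mu_{c'}^{U-c}.
$$
Substituting Eq. 13 gives
$$
\big|1/\mu_c^U-1-\beta_c\big|\le(k+1)\theta^2+4\eta(e_{k+1}+\theta\ell). \tag{14}
$$
Since $\mu_c^U\le2$, we obtain $e_k\le3\theta\ell+2(k+1)\theta^2+0.08\,e_{k+1}$. Iterating gives $e_1=O(\theta\ell)$. Eq. 14 with $U=S$ then shows that the full gains satisfy
$$
\mu_c^S=1-\beta_c+O(\theta^2\ell^2+\eta\theta\ell).
$$
For each neuron, the two rules therefore give drifts whose distance in $L^2[0,\tau]$ is at most
$$
4K\theta\cdot O(\theta^2\ell^2+\eta\theta\ell)=O(\ell K_0^2/K^2).
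$$
By Girsanov's theorem and Pinsker's inequality, the two laws stopped at $\tau$ are within total variation distance $\epsilon_1=O(\sqrt N\ell K_0^2/K^2)$.

It remains to bound the chance of stopping early. Under the simple rule, each $\beta_c$ is a martingale with quadratic variation at most $\theta^2$ until $\tau$. There are at most $N^2$ distinct ones, so they cause early stopping with probability at most $\delta$. Under the full rule this probability is at most $\delta+\epsilon_1$. The other cause of stopping implies $\mathcal G^c$. Hence
$$
\mathrm{TV}(P_S^{\rm simple},P_S^{\rm full})\le2\epsilon_1+\delta+P_S^{\rm full}(\mathcal G^c).
$$
By Eq. 12, the last term and the samples with some $|S_i|>4K$ together contribute at most $3\delta$ on average. Theorem 1(a) completes the proof. $\square$

### 4.5 Frozen weights

We prove Theorem 3(a). Let $u_i=\sum_j(\alpha_{ij}-1)I_{ij}$ and $X_i=\int_0^T u_i\,dB_i-q_i/2$, where $B$ is the noise of the original network. Girsanov's theorem and independence across neurons give
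$$
\mathrm{KL}(P\|\bar P)=-\sum_i\mathbb E_P\log\mathbb E_\alpha e^{X_i}.
$$
Consider one neuron. Let $F(x)=x+x^2/2+x^3/6$, so that $e^x\ge1+F(x)$ for all real $x$. Put $y=\mathbb E_\alpha F(X)$ and $\bar q=\mathbb E_\alpha q$. Unbiasedness gives $\mathbb E_\alpha X=-\bar q/2$. We claim that
$$
-\log\mathbb E_\alpha e^X\le-y+y^2+\bar q^2. \tag{15}
$$
If $y\ge-1/2$, this follows from $-\log(1+y)\le-y+y^2$. Otherwise Jensen's inequality bounds the left side by $\bar q/2\le\frac1{16}+\bar q^2$, which again suffices.

Let $X_t$ and $q_t$ be the running versions of $X$ and $q$. Since $F''-F'=-x^2/2$, Itô's formula gives
$$
-\mathbb E_Py=\frac14\,\mathbb E\int_0^TX_t^2\,dq_t\le\frac18\,\mathbb E\Big[q^2+\sup_tX_t^4\Big].
$$
Also $y=\mathbb E_\alpha[-q/2+X^2/2+X^3/6]$, so $\mathbb E_Py^2\le\mathbb E[q^2+X^4+X^6]$. The Burkholder–Davis–Gundy inequality [5] gives $\mathbb E\sup_tX_t^{2k}=O(\mathbb E[q^k+q^{2k}])$ for $k=2,3$. The right side of Eq. 15 therefore has mean $O(\mathbb E[q^2+q^6])$. Summing over neurons proves the first claim.

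The same proof applies to two consecutive independent trials with the same factors $\alpha$, with $q_i$ replaced by the sum of its two values. Consider the product of $h-Ph$ over the two trials. Its mean is 0 for the original network and $\mathbb E_\alpha(P_\alpha h-Ph)^2$ for the pruned one. Pinsker's inequality gives the second claim.

For part (b), we may assume $K\ge G^2$, since the bound is otherwise trivial. Switch off the errors $u_i$ once any integral in Eq. 3 exceeds its bound. This time is a function of the path alone, so the proof of (a) still applies. The modified and unmodified laws agree on the event in Eq. 3, so the modification costs at most $\delta$ in the final bound.

For a fixed path, $u_i$ is a centered sum of independent vectors in $L^2[0,T]$. Synapses kept with certainty contribute nothing and can be omitted. Symmetrization and the Khintchine–Kahane inequality give, for $k\le6$,
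$$
\mathbb E_\alpha q_i^k=O\Big(\mathbb E\Big(\sum_{c\in S_i}\|J_c\|^2\Big)^k\Big)=O\big((K\theta^2)^k\big).
$$
The last step holds because the sum has independently sampled terms of size at most $\theta^2$ and mean at most $K\theta^2$, with $K\ge1$. Thus $\mathcal D=O(NG^4/K^2)$, and Pinsker's inequality finishes the proof. $\square$

## 5 Lower bounds

A feedforward network already shows that these numbers of synapses are needed. Take $n$ sensory neurons and $n$ receiving neurons, with a synapse of weight $g/n$ from each of the former to each of the latter. Let $f(x)=-x$, and let $\phi$ clip its argument to $[-1,1]$.

Strong inputs hold the sensory rates at any pattern $s\in\{\pm1\}^n$, with probability as close to 1 as we wish. We work in this limit. Put $G=g\sqrt T/\sigma$ and $V_i=Y_i(T)/\sqrt T$. In the original network the $V_i$ of the receiving neurons are independent $N(G\bar s,1)$, where $\bar s$ is the mean of $s$.

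**Theorem 4.** *Let $n\ge400$ and $G\ge20$. Consider any random pruning of this network that is independent of $s$. It may be biased, and correlated across neurons.*

*(a) Allow each receiving neuron to process its retained inputs and its own history in any way. If $\mathrm{TV}(\bar P,P)\le1/10$ for every $s$, then each keeps $\Omega(\min(G^2,n))$ synapses on average.*

*(b) Suppose the new weights are arbitrary but constant in time, with at most $nK$ nonzero on average, where $1\le K\le n/32$. Then for some $s$,*
$$
\mathrm{TV}(\bar P,P)=\Omega\big(\min(1,\sqrt n\,G^2/K)\big).
$$

*Proof of (a).* Put $\mu=10\max(1/G,1/\sqrt n)\le1/2$. Draw the $s_j$ independently, either all with mean $\mu$ or all with mean $-\mu$. In the original network, $V_i$ has mean $\pm G\mu$ and variance at most $1+G^2/n\le G^2\mu^2/50$. Its sign identifies the case with error probability at most $1/50$. In the pruned network, the two laws of $V_i$ must therefore be at total variation distance at least $3/4$.

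A neuron with $k$ synapses sees only $k$ of the $s_j$. The divergence between their two laws is $k\mu\log\frac{1+\mu}{1-\mu}\le3k\mu^2$. Pinsker's inequality gives $(3/4)^2\le\frac32\mu^2\,\mathbb Ek$. $\square$

*Proof of (b).* Let $\Delta$ be the change in the weight matrix, multiplied by $\sqrt T/\sigma$. Given $\Delta$, the statistic $\|V-G\bar s\mathbf 1\|^2$ is noncentral chi-squared with parameter $\nu=\|\Delta s\|^2$. It has the law of $\chi_n^2+\zeta$, where $\zeta\ge0$ is independent with mean $\nu$ and variance $4\nu$. In the original network $\zeta=0$.

The density of $\chi^2_n$ is $\Omega(n^{-1/2})$ on $[n-\sqrt n,n]$. So pruning raises the chance that the statistic exceeds $n$ by at least a constant times
$$
\mathbb E\frac{\zeta}{\sqrt n+\zeta}\ge\frac{(\mathbb E\zeta)^2}{\mathbb E[\zeta(\sqrt n+\zeta)]}=\frac{\nu}{\sqrt n+\nu+4}.
$$
It suffices to find $s$ such that $\nu=\Omega(nG^2/K)$ with constant probability.

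With probability at least $1/2$ there are at most $2nK$ nonzero weights. In that event there are two cases.

- If $\|\Delta\mathbf 1\|\ge G\sqrt n/2$, the pattern $s=\mathbf 1$ gives the required $\nu$.
- Otherwise the scaled new weights sum to at least $nG/2$, so their Frobenius norm is at least $G\sqrt{n/(8K)}\ge2G$. The scaled original weights have Frobenius norm $G$. Hence $\|\Delta\|_F^2\ge nG^2/(32K)$. For uniformly random $s$ we have $\mathbb E\|\Delta s\|^4\le3\|\Delta\|_F^4$, and the Paley–Zygmund inequality gives $\nu\ge\|\Delta\|_F^2/2$ with probability at least $1/12$.

One of the two cases has probability at least $1/4$. In the second, averaging over $s$ provides a fixed pattern. $\square$

The order of quantifiers in Theorem 1 is also necessary. A fixed neuron that keeps at most half its inputs cannot distinguish $s=\mathbf 1$ from the pattern with the remaining signs reversed. Its correct mean responses to the two differ by at least $G$. Thus no single sparse network works for every stimulus.

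## 6 Extensions

**Low-dimensional activity.** Predictable parts of the currents need not be sampled. Suppose neuron $i$ keeps $r$ reference inputs $k_1,\dots,k_r$ and regresses the other presynaptic rates on them. Take
$$
\psi_{ij}=w_{ij}\Big(\phi(x_j)-\gamma_{j0}-\sum_{a=1}^r\gamma_{ja}\phi(x_{k_a})\Big),
$$
and move the subtracted terms into $f_i$. Theorems 1–3 then apply with $G$ computed from the residuals. The cost is an adjustable bias and $r$ extra synapses, whose weights may change sign.

The matched diagonal of [1] is the similar choice $\psi_{ij}=w_{ij}x_j-|w_{ij}|x_i$. The variance of this current is $w_{ij}^2$ times the covariance term in noise-prune.

**Long durations.** Suppose rates are bounded and synapses can regrow. Divide time into $M$ windows of length $T_0$, and draw new contacts for each window. Theorem 1(a) holds from every initial state, so the total variation errors add over windows. With $\delta=\epsilon/(3M)$, the whole history is preserved to within $\epsilon$. At any time each neuron has $O(g^2T_0/\sigma^2+\log(2NM/\epsilon))$ synapses on average.

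**Probabilities from covariances.** Weakly correlated currents allow more pruning. For one neuron, put
$$
D_{jk}=\sup_{t\le T}\Big|\int_0^tI_jI_k\,dt\Big| .
$$

**Proposition 5.** *Replace Eq. 4 by any positive rates with $\sum_jp_j\le K$ for each neuron, where $K\ge1$. Put $L=\log(2N^2K/\delta)$. Suppose that, with probability at least $1-\delta$ in the original network, every synapse satisfies*
$$
p_j\ge100\Big(\sum_kD_{jk}+\sqrt{LD_{jj}}\Big). \tag{16}
$$
*Then the full rule gives $\mathrm{TV}(\bar P,P)\le3\delta$.*

For example, suppose that $D_{jj}\le a_j^2\le1$ and $D_{jk}\le\varrho\,a_ja_k$ for $j\ne k$, with probability at least $1-\delta$. Then $K=O(\varrho G^2+G\sqrt L)$ suffices. If $\varrho$ decays as $T^{-1/2}$, this grows only as $\sqrt T$, up to logarithms.

*Proof.* As in Section 4.2, outside an event of $P$-probability $2\delta$, Eq. 16 holds and $\sup_t|\int_0^tI_j\,dY|\le0.03p_j$ for all synapses. Fix such a path and one neuron. Put $\omega_{jk}=D_{jk}/(p_jp_k)$. Then
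$$
\omega_{jk}\le\frac1{10^4L},\qquad\sum_kp_k\omega_{jk}\le\frac1{100}.
$$
Call $\sum_{c\in S}\omega_{j,j(c)}$ the *load* on $j$, and call $S$ *safe* if all loads are at most $1/16$. Subsets of a safe sample are safe, and a safe sample stays in range.

For $0\le\lambda\le1$, let $H_\lambda$ be $H$ with $A$ replaced by $\lambda A$ and $C$ by $\lambda^2C$. Put $\Psi(\lambda)=\mathbb E[H_\lambda(S);\,S\text{ safe}]$. Let $\pi$ be the law of $S$ reweighted by $H_\lambda(S)\mathbf 1_{\rm safe}/\Psi(\lambda)$.

We use the Poisson identity $\mathbb E\sum_{c\in S}F(j(c),S-c)=\sum_jp_j\,\mathbb EF(j,S)$. By Lemma 1, adding a contact multiplies $H_\lambda\mathbf 1_{\rm safe}$ by at most $3/2$. Expanding the product below and applying the identity repeatedly gives, for $v_k\ge0$,
$$
\mathbb E_\pi\prod_{c\in S}(1+v_{j(c)})\le\exp\Big(\frac32\sum_kp_kv_k\Big).
$$
Take $v_k=\exp(10^3L\omega_{jk})-1$, so that $\sum_kp_kv_k\le11L$. By Markov's inequality, the $\pi$-probability that some load exceeds $1/20$ is at most $\gamma=Ne^{-30L}$. The same bound holds for the unweighted Poisson law, so $\Psi(0)\ge1-\gamma$.

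Differentiating $H_\lambda$ and using the Poisson identity again,
$$
(\log\Psi)'=\sum_j\pi(S+j\text{ safe})\int I_j\,dY-\lambda\sum_{j,k}\pi(S+j+k\text{ safe})\int I_jI_k\,dt .
$$
A sample with all loads at most $1/20$ remains safe after two contacts are added. Each probability above is therefore at least $1-\gamma$. Replacing them all by 1 changes the right side by at most $\gamma K$, and the result integrates over $[0,1]$ to $\log Z$.

Hence $\Psi(1)\ge(1-\gamma)e^{-\gamma K}Z$. Multiplying over neurons and using Lemma 2 gives $d\bar P/dP\ge1-2NK\gamma\ge1-\delta$ on these paths. $\square$

## 7 Discussion

The question, the strengthen-or-prune step, and the proposal that noise assists pruning come from Moore & Chaudhuri [1]. Their guarantee descends from spectral sparsification [2], which now extends to Eulerian directed graphs at optimal size [6, 7]. Those results control a linear operator for all inputs and timescales. Ours control the law of a finite noisy trial for general nonlinear dynamics. Neither kind of guarantee implies the other.

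For nonlinear systems, sampling-based compression has been analyzed in feedforward networks under sensitivity or noise-stability conditions [8, 9]. Interacting diffusions on random graphs have been compared with their mean-field limits [10], with bounds that grow exponentially in time. The bounds here contain no measure of amplification. Theorem 3 also suggests one reason why sampling with rescaling outperformed deterministic pruning in [3], although we have not tested it on those networks.

Several ingredients have clear precedents.

- The identity $\mathbb E(1+z/p)^n=e^z$ underlies the Poisson estimator of diffusion likelihoods [11].
- Exact simulation from a few randomly chosen interactions is known through Bernoulli factories [12], Poisson minibatching [13] and Kalikow decompositions of spiking networks [14]. Those methods draw fresh samples as they run. Here one sample lasts through the trial, and the estimator is realized as the likelihood of a neuron with bounded gains.
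- The polynomial $H$ is a matching polynomial, and Eq. 7 is the Heilmann–Lieb recursion [15]. Lemma 1 is a standard ratio induction for such polynomials [16].
- Concealing a drift inside Brownian noise is studied in models of insider trading [17].
- The second-order cancellation in Theorem 3 is familiar from lower bounds for testing Gaussian mixtures [18]. Our proof allows the signal to depend on past noise through the network.

The results have limits. They need private white noise in every neuron, and the number of synapses grows as the noise weakens. They give no saving for dense networks with weights of order $N^{-1/2}$ and rates of order 1, where $G^2$ is of order $N$. The full rule is local to a neuron, but it couples that neuron's synapses, and evaluating Eq. 7 directly takes time exponential in $K$. We do not claim that neurons implement it. The simple rule is more plausible, and for fixed $G$ and large $N$ it already beats every frozen pruning in the worst case. We do not know whether its exponent $1/4$, or the additive $\log N$ in Theorem 1, is optimal.

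These results suggest a second role for noise in pruning. Besides revealing which synapses matter, noise supplies variability that a neuron can exchange for sparsity. In the rules studied here, that exchange appears as a small anti-Hebbian change in the surviving synapses during a trial. Its size grows with the square of the contact's weight, which offers a possible experimental signature.
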